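\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\size}{size}

\title{The Size of Linear Programs for Approximate Causal Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp causal bounds can often be computed by a linear program. A recent criterion of Bellot, for diagrams with at most two hidden causes per confounded component, requires \emph{covering}: one hidden cause must reach every variable of the component that has a parent. We ask what it costs to drop this condition if an error $\eps$ is tolerated. Let each variable take $d$ values, and let $N$ count the cells in the probability tables of the uncovered components. For every such diagram, at the worst input table, the smallest linear program that bounds all counterfactual queries within $\eps$ has $(1/\eps)^{(1/2-O(1/d))N}$ inequalities as $\eps\to0$. The lower bound is unconditional and allows arbitrary auxiliary variables. A power of $1/\eps$ is already necessary on every uncovered diagram with ternary variables, and for a single causal effect on a diagram with five variables.
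\end{abstract}

\section{Introduction}

Observational data and a causal diagram usually confine a counterfactual probability to an interval. For discrete variables its endpoints solve a polynomial program \citep{zhang,duarte}. In favourable cases the program is linear \citep{balke,sachs}. The data then define one polytope, and each query is an objective function over it.

\citet{bellot} characterizes when a natural reduced program is linear and sharp, for diagrams with at most two hidden causes per confounded component. The test that governs the feasible set is covering. When it fails, the compatible laws of the response types can form a nonconvex set.

This leaves much room for improvement. Bounds depend only on the convex hull of that set, auxiliary variables can shrink a linear program exponentially, and a small error is harmless in practice. A disk, for instance, is approximated within $\eps$ by a program with $O(\log(1/\eps))$ inequalities \citep{bental}. If the same were true of causal bounds, covering would matter little.

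In this paper we determine the cost of giving it up, to leading order in the exponent:

\begin{center}
\begin{minipage}{0.85\textwidth}
\centering
\textit{Each cell in the table of an uncovered component multiplies the worst-case size of the best $\eps$-accurate linear program by about $\eps^{-1/2}$.}
\end{minipage}
\end{center}

Theorem~\ref{thm:main} gives the upper and lower bounds, whose exponents have ratio tending to one as the domains grow. Theorem~\ref{thm:small} treats small domains. Theorem~\ref{thm:effect} treats one interventional probability for which covering is the only test of \citet{bellot} that fails. Proofs are in Appendix~\ref{app:proofs}, and related work is in Appendix~\ref{app:related}.

\section{Background}

We use the setting of \citet{bellot}. A diagram $\G$ is a directed acyclic graph on a set $\mathbf V$ of variables with finite domains, together with hyperedges, none contained in another. Each hyperedge carries a latent variable that its members may use. A variable on no hyperedge has a private latent, and all latents are independent. The \emph{$c$-components} are the classes of variables connected through hyperedges. Throughout, every $c$-component has at most two hyperedges.

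The latents determine the \emph{response type} $R_V$ of each variable, a function from the values of its parents to its own values. Write $q$ for the joint law of all response types. Each joint type is a counterfactual event, so the linear combinations of counterfactual probabilities are exactly the \emph{queries} $c^\top q$.

A \emph{table} $P$ is a strictly positive law of $\mathbf V$ that some model on $\G$ produces. Let $F(P)$ be the set of laws $q$ of such models. The \emph{sharp bounds} on a query are its minimum and maximum over $F(P)$.

A \emph{cell} of a component $C$ is an assignment $k$ to $C\cup\Pa(C)$. Let $E_k$ be the event that $C$ takes the values in $k$ when its outside parents are set to the values in $k$. The vector $P_C(k)=\Pr(E_k)$ is the \emph{$c$-factor} of $C$. A table is the product of its $c$-factors and determines each of them \citep{tian}. Hence
\begin{equation}\label{eq:product}
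F(P)=\Bigl\{\textstyle\bigotimes_C q_C:\ q_C\in F_C(P)\Bigr\},
\end{equation}
where $F_C(P)$ consists of the realizable response laws of $C$ with $c$-factor $P_C$.

If $C$ has hyperedges $H_1,H_2$, put $S_1=H_1\setminus H_2$, $S_2=H_2\setminus H_1$, and $S_{12}=H_1\cap H_2\neq\emptyset$. A law $q_C$ is realizable if and only if
\begin{equation}\label{eq:indep}
R_{S_1}\perp R_{S_2}
\end{equation}
\citep[Lem.~2]{bellot}. In particular, $F(P)$ is compact and semialgebraic.

\begin{definition}[Covering]
A component is \emph{uncovered} if it has two hyperedges and there are variables $M_1\in S_1$ and $M_2\in S_2$ that each have a parent. Otherwise it is \emph{covered}.
\end{definition}

The set $F_C(P)$ is a polytope for every table if and only if $C$ is covered \citep[Lem.~8]{bellot}.

\section{Upper and lower bounds on program size}

\subsection{Approximate programs}

\begin{definition}[Accuracy and size]\label{def:lp}
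A \emph{program} for a compact set $K\subset\R^D$ is a polyhedron $\Omega$ of any dimension together with an affine map $\phi:\Omega\to\R^D$. It is \emph{$\eps$-accurate} if
\[
\Bigl|\min_{y\in\Omega}c^\top\phi(y)-\min_{q\in K}c^\top q\Bigr|\le\eps
\qquad\text{for all }c\in[-1,1]^D.
\]
Let $\size(K,\eps)$ be the least $r\ge1$ such that some $\eps$-accurate program has at most $r$ inequalities. Equations and variables are not counted. The \emph{exponents} of $K$ are
\[
\omega_-(K)=\liminf_{\eps\to0}\frac{\log\size(K,\eps)}{\log(1/\eps)},
\qquad
\omega_+(K)=\limsup_{\eps\to0}\frac{\log\size(K,\eps)}{\log(1/\eps)}.
\]
\end{definition}

By duality, $\eps$-accuracy says that $\phi(\Omega)$ and $\conv K$ are within Hausdorff distance $\eps$ in $\ell_1$. A program for $F(P)$ may depend on $P$ and $\eps$ in any way, and it may err in either direction. The one restriction is that the query enters through the objective. Some restriction is needed, since the bounds for a single table and a single query are just two numbers.

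\begin{example}
Take one component with two hyperedges. Once the law $\nu$ of $R_{S_2}$ is fixed, \eqref{eq:indep} is linear, so the corresponding slice of $F(P)$ is a polytope. The convex hull of the slices over a grid of $\nu$ is a program. So is the convex hull of the McCormick relaxations over a fixed partition of the range of $\nu$. These are non-adaptive forms of the computations that \citet[Ex.~12]{bellot} carries out when covering fails.\qed
\end{example}

\subsection{The exponent}

Let $N$ be the total number of cells of the uncovered components. When every variable has $d$ values,
\[
N=\sum_{C\text{ uncovered}}d^{\,|C\cup\Pa(C)|}.
\]

\begin{theorem}[Size of approximate programs]\label{thm:main}
Let $\G$ have $v$ variables and at most two hyperedges in each $c$-component.
\begin{enumerate}[label=(\alph*)]
\item If $N=0$, then $F(P)$ has a $0$-accurate program for every table $P$.
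\item If $N>0$, then $\omega_+(F(P))\le N/2-1$ for every table $P$.
\item If $N>0$ and every variable has $d>(v+1)^2$ values, then some rational table $P$ has
\[
\omega_-(F(P))\ \ge\ \frac N2\Bigl(1-\frac{(v+1)^2}{d}\Bigr)-\frac32 .
\]
\end{enumerate}
\end{theorem}

The exponent is thus governed by the size of the table, which is polynomial in $d$, although the number of response types is exponential in $d$. If just one component is uncovered, the queries used in (c) involve that component alone, so their objectives are linear in a single response law.

For small domains there is a second construction. Identify each domain with a cyclic group. A \emph{shape} of a variable is a response type taken up to an additive constant. Put
\[
\gamma(d)=\max\Bigl\{\frac{d-2}{4},\ \frac{d-4}{2}\Bigr\}.
\]

\begin{theorem}[Small domains]\label{thm:small}
Let $d\ge3$. Suppose that in some uncovered component $S_{12}$ has at least $d$ joint values, $M_1$ has at least $d+1$ shapes, and $M_2$ has at least $d$ shapes. Then the uniform law $P$ is a table, and $\omega_-(F(P))\ge\gamma(d)$.
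\end{theorem}

If all variables have at least three values, a variable with a parent has at least nine shapes. Taking $d=3$ gives a dichotomy.

\begin{corollary}[Dichotomy]
Suppose every variable has at least three values. If all components are covered, every table has an exact program. Otherwise every $\eps$-accurate program at the uniform table has at least $\eps^{-1/4+o(1)}$ inequalities.
\end{corollary}

\subsection{A single causal effect}

The obstruction does not require cross-world queries. Consider a treatment $T$, a covariate $Z$, mediators $M_1,M_2$, and an unconfounded outcome $Y$:
\[
T\to M_1\to Y,\quad T\to M_2\to Y,\quad Z\to Y,
\qquad\text{hyperedges }\{T,Z,M_1\},\ \{T,Z,M_2\}.
\]
Here $T,Y$ are binary, $Z,M_2\in[d]=\{1,\dots,d\}$, and $M_1\in\{0,\dots,d\}$. Let $A,B$ be the values of $M_1,M_2$ under $do(T{=}1)$. Then
\begin{equation}\label{eq:effect}
P(Y_{T=1}{=}1)=\sum_{i,z,j}\kappa(i,z,j)\Pr(A{=}i,Z{=}z,B{=}j),
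\end{equation}
where $\kappa=P(Y{=}1\mid M_1,Z,M_2)$ is observed. In the terms of \citet{bellot}, $Y$ is pinned and the objective is linear. Only covering fails.

Let $K(P')$ be the set of laws of $(A,Z,B)$ compatible with a margin $P'$ of $(T,Z,M_1,M_2)$. As in Bellot's reduced program, let $P'$ determine the constraints, including $\ind^\top\phi(y)=1$, and let $\kappa$ be the objective. If such a program gives the sharp bounds on \eqref{eq:effect} within $\eps$ for all tables with margin $P'$, then it is $2\eps$-accurate for $K(P')$: take $c=2\kappa-\ind$.

\begin{theorem}[One effect]\label{thm:effect}
For $d\ge2$ and uniform $P'$,
\[
\gamma(d)\ \le\ \omega_-(K(P'))\ \le\ \omega_+(K(P'))\ \le\ \frac{d-2}{2}.
\]
The lower bound holds for all $P'$ in a neighbourhood of the uniform law.
\end{theorem}

So the exponent is determined within an additive $1$, and it is positive exactly when $d\ge3$.

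\subsection{Two general estimates}

The upper bounds come from the dimension of the extreme points.

\begin{proposition}\label{prop:upper}
Let $K$ be compact and semialgebraic. If the set of extreme points of $\conv K$ has dimension at most $n$, where $n\ge1$, then $\omega_+(K)\le(n-1)/2$.
\end{proposition}

The lower bounds come from valid inequalities whose slack is a square.

\begin{definition}[Carrying squares]
A compact set $K$ \emph{carries squares in dimension $n$} if there are a continuous map $z\mapsto q_z\in K$ on a nonempty open subset of $\R^n$, and affine functions $Q_\ell$ of $q$, depending continuously on the affine function $\ell:\R^n\to\R$, such that
\[
Q_\ell\ge0\ \text{ on }K,\qquad Q_\ell(q_z)=\ell(z)^2 .
\]
\end{definition}

\begin{proposition}\label{prop:lower}
If $K$ carries squares in dimension $n\ge2$, then $\omega_-(K)\ge\gamma(n+1)$.
\end{proposition}

Uncovered components carry squares for the following reason. Both $M_1$ and $M_2$ can store information in their response types that no observation reveals. By \eqref{eq:indep}, a query can multiply a mean from one side by a mean from the other. The variables of $S_{12}$ see both sides, and can use one cell of the table to tie two such means together. Theorem~\ref{thm:main}(c) does this with almost all cells at once.

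\section{Worked examples}

\subsection{A chain with two latents}
On $X\to Y\to D$ with hyperedges $\{X,Y\}$ and $\{Y,D\}$, covering holds and there is an exact program. Replace the second hyperedge by $\{X,D\}$, as in \citet[Ex.~12]{bellot}. Now $N=d^3$. For $d>16$ the worst-case exponent lies between $d^3/2-8d^2-3/2$ and $d^3/2-1$. By comparison, a grid over the law of $R_D$ has $d^d-1$ dimensions.

\subsection{Adding instruments}
Give $X$ a further $j$ unconfounded parents, each with $d$ values. The covered chain still has an exact program. On the uncovered chain $N=d^{3+j}$, so for large $d$ each instrument multiplies the worst-case exponent by about $d$.

\subsection{Four binary variables}
Let $Z_1,Z_2$ both point to $M_1$ and to $M_2$, with hyperedges $\{Z_1,Z_2,M_1\}$ and $\{Z_1,Z_2,M_2\}$, all variables being binary. Each $M_j$ has eight shapes, and $S_{12}$ has four joint values. By Theorem~\ref{thm:small}, the uniform table needs at least $\eps^{-1/2+o(1)}$ inequalities.

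\section{Conclusion}

Allowing a small error and arbitrary auxiliary variables does not remove the need for covering. Without it, the worst-case size of a linear program is a power of $1/\eps$ whose leading term can be read from the diagram.

The lower bounds concern one feasible region that serves many objectives. They do not bound the running time of a solver that adapts to a single query, and they do not apply to semidefinite programs. We have not determined the lower-order terms of the exponent, which binary diagrams have a positive exponent, or the exponent with three or more hyperedges.

\appendix

\section{Proofs}\label{app:proofs}

Logarithms are natural. Implied constants never depend on $\eps$.

\subsection{Upper bounds}

We use three published results.
\begin{enumerate}[label=(\roman*)]
\item \emph{Yomdin--Gromov lemma} \citep{burguet}. For every $k$, a bounded semialgebraic set of dimension at most $n$ is the union of the images of finitely many $C^k$ maps on $(0,1)^n$ with bounded derivatives up to order $k$.
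\item For $2\le k<m$, the polytope $\conv\{(j,j^2,\dots,j^k):j\in[m]\}$ has an exact program with at most $2(2\lfloor\log_2(m-1)\rfloor+2)^{\lfloor k/2\rfloor}$ inequalities \citep[Thm.~5]{bogomolov}.
\item If finitely many polytopes have exact programs of sizes $r_i$, the convex hull of their union has one of size $\sum_i(r_i+1)$ \citep{balas}.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix $k\ge2$. The extreme points form a semialgebraic subset of $K$. Apply (i) with order $k+2$. Each map $\psi$ extends to a $C^{k+1}$ map $[0,1]^n\to K$.

Place a grid of mesh about $\sqrt\eps$ on the first $n-1$ coordinates. By multilinear interpolation, each $\psi(x,t)$ is within $O(\eps)$ of a convex combination of points $\psi(x',t)$ with $x'$ on the grid. Cut the parameter range of each curve $\psi(x',\cdot)$ into $\lceil\eps^{-1/k}\rceil$ equal intervals. On each interval, replace the curve by its Taylor polynomial of degree $k$ and evaluate it at $\lceil1/\eps\rceil$ equally spaced points. Both steps have error $O(\eps)$.

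The convex hull of all these points is therefore within Hausdorff distance $O(\eps)$ of $\conv K$. The points from one interval span an affine image of the polytope in (ii). By (iii) the total size is $O(\eps^{-(n-1)/2-1/k}\log^k(1/\eps))$, and $k$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
By \eqref{eq:product} and multilinearity, each extreme point of $\conv F(P)$ is a product of extreme points $q_C$ of the sets $\conv F_C(P)$. A covered component has finitely many. This proves (a).

Let $C$ be uncovered, with $N_C$ cells. Let $q_C$ be extreme, so that $q_C\in F_C(P)$, and let $\nu$ be its law of $R_{S_2}$. Suppose $\nu$ has more than $N_C$ support points. Then the $c$-factors of the conditional laws $q_C(\cdot\mid r_2)$ satisfy a linear relation with coefficients $\eta(r_2)$, not all zero. Summing over the cells with one fixed setting of the outside parents gives $\sum\eta(r_2)=0$. For small $t>0$, the two laws
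\[
\sum_{r_2}\bigl(\nu(r_2)\pm t\eta(r_2)\bigr)\,q_C(\cdot\mid r_2)
\]
are distinct, satisfy \eqref{eq:indep}, have $c$-factor $P_C$, and average to $q_C$. This contradicts extremality.

So $\nu$ lies in a set of dimension at most $N_C-1$. Given $\nu$, the law $q_C$ is one of the finitely many vertices of a slice. The extreme points of $\conv F_C(P)$ thus have dimension at most $N_C-1$, and those of $\conv F(P)$ have dimension at most $N-1$. Proposition~\ref{prop:upper} gives (b).
\end{proof}

\subsection{One dimension for almost every cell}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Steps 1--4 treat one uncovered component $C$. Let $O=\Pa(C)\setminus C$, $h=|C\cup O|$, and $N_C=d^h$. Choose a parent $X_j$ of $M_j$ for $j=1,2$. All values lie in $\mathbb Z_d$.

\emph{Step 1: cells and tags.} Call the values $0,\dots,v+1$ \emph{null}. A cell is \emph{generic} if none of its coordinates is null. The \emph{$j$-label} $\mu_j(k)$ of a cell $k$ is its restriction to $S_j$ and the parents of $S_j$ in $O$.

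Group the generic cells by their pair of labels, and choose one \emph{pivot} in each group. The other generic cells are \emph{signal} cells. Labels omit $S_{12}$, so there are at most $d^{h-1}$ pivots. Since $h\le v$, the number of signal cells is
\begin{equation}\label{eq:count}
n_C\ \ge\ (d-v-2)^h-d^{h-1}\ \ge\ N_C\bigl(1-(v+1)^2/d\bigr).
\end{equation}

Side $j$ has the following \emph{tags}. For each $j$-label $\mu$ there are a reference tag $\mu^\circ$ and an idle tag, both with label $\mu$. For each signal cell $k$ there is a tag $k$, with label $\mu_j(k)$. There are at most $3N_C\le d^{v+1}$ tags, so we can fix a surjection from $\mathbb Z_d^{v+1}$ onto them and a codeword for each.

For any response type of $M_j$, let $r(x)$ be its value when $X_j=x$ and its other parents are $0$. The tag of that type is the image of $(r(x)-r(0))_{x=1}^{v+1}$. Write $A$ and $B$ for the tags of $R_{M_1}$ and $R_{M_2}$. They are defined in every model and are independent by \eqref{eq:indep}.

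Define a partial map $g$ from pairs of tags to generic cells by
\begin{align*}
g(\mu_1(k)^\circ,\mu_2(k)^\circ)&=k&&\text{for a pivot }k,\\
g(k,\mu_2(k)^\circ)=g(\mu_1(k)^\circ,k)&=k&&\text{for a signal cell }k.
\end{align*}

\emph{Step 2: a family of models.} Let $\sigma=1/(4N_C^2)$ and $z\in(-\sigma,\sigma)^{n_C}$. Each latent draws a tag for its side. Reference tags have mass $\sigma$. The tag $k$ has mass $\sigma+z_k$ on side 1 and $\sigma-z_k$ on side 2. The idle tags receive the masses that make the label uniform on each side. These are at least $1/N_C-\sigma-2\sigma N_C>0$.

For a cell $k$ and $V\in C$, let $\tau_V^k$ be the response that returns $k_V$ if the parents of $V$ in $O$ agree with $k$, and returns $0$ otherwise. For $V\in S_j$ it depends only on $\mu_j(k)$. Each $V\in S_j$ uses this response for the label of the tag drawn on side $j$, with one change. When $X_j$ has a null value $x$, the variable $M_j$ returns $c_x+\zeta_j$. Here $(c_1,\dots,c_{v+1})$ is the codeword of the tag, $c_0=0$, and $\zeta_j$ is an independent uniform shift stored on $H_j$. Thus $A$ and $B$ are the tags that were drawn.

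The variables of $S_{12}$ see both tags and agree on a \emph{target} cell, using a further seed on $H_1$. If $g(A,B)$ is defined, it is the target. Otherwise the target is uniform among the non-generic cells with the labels of $A$ and $B$. Each $V\in S_{12}$ then uses $\tau^k_V$ for the target $k$. If no cell has those two labels, there is no target and $S_{12}$ returns $0$. These cases are exhaustive, because making a coordinate in $S_{12}$ null does not change the labels.

\emph{Step 3: the $c$-factor.} For every generic cell $k$, these models satisfy
\begin{equation}\label{eq:fire}
E_k=\{g(A,B)=k\}.
\end{equation}
Indeed, suppose $E_k$ occurs. Then $S_{12}$ is nonzero, so there is a target $k'$. Neither $X_1$ nor $X_2$ is null, so every $V\in C$ follows $\tau_V^{k'}$. Every output is nonzero and every member of $O$ has a child in $C$. Hence $k'=k$, and a generic target equals $g(A,B)$. Conversely, if the target is $k$, induction along a causal order shows that $E_k$ occurs.

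If the target is a non-generic cell $k$, the same induction shows that $E_k$ occurs for at least one value of $(\zeta_1,\zeta_2)$. Every cell is the target with positive probability. So the $c$-factor is strictly positive.

It also does not depend on $z$. Under one setting of $O$, the variable $M_j$ is evaluated once, at parents that are independent of $\zeta_j$. If $X_j$ is null, its output is therefore a fresh uniform value whatever the codeword. Hence the $c$-factor depends only on the joint law of the two labels and the target. The labels are independent and uniform. A pivot is the target with probability $\sigma^2$, and a signal cell with probability
\[
(\sigma+z_k)\sigma+\sigma(\sigma-z_k)=2\sigma^2.
\]
The remaining mass of each pair of labels is split by a fixed rule. So that joint law is constant and rational. By \eqref{eq:fire}, $P_C(k)=\sigma^2$ at pivots and $P_C(k)=2\sigma^2$ at signal cells.

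\emph{Step 4: an inequality for all compatible models.} Take any realizable law with this $c$-factor. Let $a,\nu$ be the laws of $A,B$. Let $b$ be the probability that, for some generic $k$, exactly one of the two events in \eqref{eq:fire} occurs. All three are linear in the response law, and
\begin{equation}\label{eq:near}
\bigl|\Pr(g(A,B)=k)-P_C(k)\bigr|\le b\qquad\text{for generic }k.
\end{equation}

Fix a signal cell $k$. Put $x=a(\mu_1(k)^\circ)$, $y=\nu(\mu_2(k)^\circ)$, and $\Delta=x+y-2\sigma$. At the pivot of its group, \eqref{eq:near} reads $|xy-\sigma^2|\le b$. It follows that $\Delta\ge2(\sqrt{xy}-\sigma)\ge-2b/\sigma$, and so
\[
(x-\sigma)^2+(y-\sigma)^2=\Delta(x+y)-2(xy-\sigma^2)\le2(\Delta+2b/\sigma)+2b=:\pi_k.
\]
At $k$ itself, \eqref{eq:near} reads $|a(k)y+x\nu(k)-2\sigma^2|\le b$. With $\alpha_k=a(k)-\sigma$ and $\beta_k=\sigma-\nu(k)$, this gives $\sigma|\alpha_k-\beta_k|\le b+|x-\sigma|+|y-\sigma|$. Since $b^2\le b$,
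\begin{equation}\label{eq:mirror}
(\alpha_k-\beta_k)^2\le3\sigma^{-2}(b+\pi_k).
\end{equation}
The right side is affine in the response law. In the models of Step 2 it vanishes, and $\alpha_k=\beta_k=z_k$.

\emph{Step 5: squares.} Use Step 2 on every uncovered component, and give all other variables independent uniform constant responses. The product of the $c$-factors is a rational table $P$. We obtain a continuous family $q_z\in F(P)$ with $n=\sum_Cn_C$ parameters. Concatenate the vectors $\alpha$ and $\beta$ over the components and sum \eqref{eq:mirror}. This gives an affine function $\pi$ with
\[
\|\alpha-\beta\|_2^2\le\pi(q)\ \text{ on }F(P),\qquad\pi(q_z)=0.
\]

The vectors $\alpha,\beta$ are the means of random vectors $\hat\alpha,\hat\beta$ with coordinates $\ind\{A=k\}-\sigma$ and $\sigma-\ind\{B=k\}$. These depend on disjoint sets of latents, so they are independent. For $\ell(z)=w^\top z+w_0$, put
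\[
Q_\ell(q)=\E_q\bigl[\ell(\hat\alpha)\,\ell(\hat\beta)\bigr]+\|w\|_2^2\,\pi(q).
\]
On $F(P)$ the expectation equals $\ell(\alpha)\ell(\beta)$, which is at least $-(\ell(\alpha)-\ell(\beta))^2\ge-\|w\|_2^2\pi(q)$. So $Q_\ell\ge0$ on $F(P)$, and $Q_\ell(q_z)=\ell(z)^2$. Proposition~\ref{prop:lower} gives $\omega_-(F(P))\ge(n-3)/2$, and \eqref{eq:count} completes the proof.
\end{proof}

\subsection{Small domains and one effect}

In this subsection, $g(i,j)=i$ if $i\neq0$, and $g(0,j)=j$.

\begin{lemma}[Selector]\label{lem:selector}
Let $A\in\{0,\dots,d\}$ and $B\in[d]$ be independent, let $B$ have law $\nu$, and let $W\in[d]$ have law $p$. For $w\in\R^d$, with $w_0=0$,
\begin{equation}\label{eq:selector}
2\,\E\bigl[(w^\top p-w_A)w_B\bigr]+4\|w\|_\infty^2\Pr(W\ne g(A,B))\ \ge\ 2\Pr(A{=}0)\,(w^\top\nu)^2.
\end{equation}
Equality holds if $W=g(A,B)$ almost surely.
\end{lemma}

\begin{proof}
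By independence, $\E w_{g(A,B)}=\E w_A+\Pr(A{=}0)\,w^\top\nu$. The expectation in \eqref{eq:selector} therefore equals $\Pr(A{=}0)(w^\top\nu)^2+\E[w_W-w_{g(A,B)}]\,w^\top\nu$. The last term has absolute value at most $2\|w\|_\infty^2\Pr(W\neq g(A,B))$.
\end{proof}

For positive $p$ and $\nu$ near $p$, give $A$ the law
\begin{equation}\label{eq:lawA}
a_0=\tfrac12,\qquad a_i=p_i-\tfrac12\nu_i\quad(i\in[d]).
\end{equation}
Then $g(A,B)$ has law $p$, and the right side of \eqref{eq:selector} is $(w^\top\nu)^2$. Every affine function on the simplex is $w^\top\nu$ for a unique $w$. A set of response laws therefore carries squares in dimension $d-1$ once two things are checked. The left side of \eqref{eq:selector} must be an affine function on it, with $p$ fixed. And it must contain a continuous family, indexed by $\nu$, that satisfies \eqref{eq:lawA} and $W=g(A,B)$.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
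\emph{Query.} Fix surjections from the shapes of $M_1$ onto $\{0,\dots,d\}$, from the shapes of $M_2$ onto $[d]$, and from the joint values of $S_{12}$ onto $[d]$. Let $A,B$ be the images of the two shapes. Let $W$ be the image of the observed value of $S_{12}$. Then $A\perp B$, and the uniform table fixes a positive law $p$ of $W$.

\emph{Models.} Draw $A$ from \eqref{eq:lawA} on $H_1$ and $B$ from $\nu$ on $H_2$. Let $R_{M_1}$ and $R_{M_2}$ be fixed responses with these images, plus independent uniform shifts $\zeta_1$ and $\zeta_2$. Give $S_{12}$ constant responses, uniform on the preimage of $g(A,B)$. Give all other variables independent uniform constant responses. Then $W=g(A,B)$, and the variables other than $M_1,M_2$ are jointly uniform. Given everything except the shifts, the map $(\zeta_1,\zeta_2)\mapsto(M_1,M_2)$ is triangular in a causal order, and hence bijective. So the observed law is uniform, and Proposition~\ref{prop:lower} applies with $n=d-1$.
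\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:effect}]
\emph{Query.} The lower bound is trivial for $d=2$. Write $M=(M_1,M_2)$, which has $m=d(d+1)$ values. Let $W=Z$ if $T=0$, and $W=g(M)$ if $T=1$. Its law $p$ is fixed by $P'$. On $\{T=1\}$ we have $M=(A,B)$, so
\[
\Pr(W\ne g(A,B))=\Pr(Z\ne g(A,B))-P'(T{=}1,\,Z\ne g(M)).
\]
Thus the left side of \eqref{eq:selector} is affine on $K(P')$.

\emph{Models.} Draw independently $A$ from \eqref{eq:lawA}, $B$ from $\nu$, and a uniform pair $e$ for the value of $M$ under $do(T{=}0)$. This respects \eqref{eq:indep}. Define
\[
\rho(e\mid z)=\frac{p_z/m-P'(T{=}0,Z{=}z,M{=}e)}{P'(T{=}1,\,g(M){=}z)},
\]
which sums to one over $e$. Given $A=i$, $B=j$, and $e$, set $T=1$ with probability
\[
m\,\rho(e\mid g(i,j))\,P'(T{=}1,M{=}(i,j))\,/\,(a_i\nu_j).
\]
For uniform $P'$ and $\nu=p$ we have $p_z=1/d$ and $\rho=1/m$, and this number lies in $(0,d/(d+1)]$. It therefore lies in $(0,1)$ for all nearby $P'$ and $\nu$.

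If $T=1$, draw $Z$ from $P'(Z\mid T{=}1,M{=}(i,j))$. If $T=0$, put $Z=g(i,j)$. Summing over $e$ shows that the cells with $T=1$ match $P'$. The others have mass
\[
p_z/m-\rho(e\mid z)\,P'(T{=}1,g(M){=}z)=P'(T{=}0,Z{=}z,M{=}e).
\]
Also $W=g(A,B)$. Proposition~\ref{prop:lower} gives the lower bound.

\emph{Upper bound.} For uniform $P'$, the set $K(P')$ consists of the laws $q$ of $(A,Z,B)$ with $A\perp B$, with $Z$ uniform, and with all entries at least $1/(2dm)$. The last condition is necessary because $1/(2dm)$ is the mass of a cell with $T=1$. Conversely, given such a $q$, set $T=1$ with probability $1/(2dm\,q(A,Z,B))$ and draw $e$ uniformly and independently. This reproduces $P'$.

For each law $\nu$ of $B$ the slice of $K(P')$ is a polytope. So the extreme points have dimension at most $d-1$, and Proposition~\ref{prop:upper} applies.
\end{proof}

\subsection{From squares to program size}

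It remains to prove Proposition~\ref{prop:lower}. A small program gives a short nonnegative factorization. We then show that the index of a random term in it must carry much information.

\begin{lemma}[Factorization]\label{lem:factor}
Let $K\subset\R^D$ carry squares, and let $z$ and $\ell$ range over compact sets. There is a constant $C_0>0$ such that every $\eps$-accurate program with $r$ inequalities gives
\[
\ell(z)^2+C_0\eps=\sum_iu_i(z)\,v_i(\ell),
\]
with at most $r+2D+1$ terms and bounded Borel functions $u_i,v_i\ge0$.
\end{lemma}

\begin{proof}
Write $Q_\ell(q)=C_1(c^\top q+t)$, with $C_1>0$ fixed and with $c\in[-1,1]^D$ and $t$ continuous in $\ell$. Choose $y\in\Omega$, depending on $z$, such that $e=q_z-\phi(y)$ has $\|e\|_\infty\le\eps$. Put $m_c=\min_\Omega c^\top\phi$. Then
\[
\ell(z)^2/C_1+(D+1)\eps=\bigl[c^\top\phi(y)-m_c\bigr]+\sum_{k=1}^D(\eps+c_ke_k)+\bigl[m_c+t+\eps\bigr].
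\]
By linear programming duality, the first bracket is a nonnegative combination of the $r$ slacks of $y$, with coefficients depending only on $c$. Each summand in the middle equals $\frac12(1+c_k)(\eps+e_k)+\frac12(1-c_k)(\eps-e_k)$. The last bracket depends only on $\ell$, and it is nonnegative by accuracy and $Q_\ell\ge0$.

Choose $y$ and the dual multipliers of least Euclidean norm. They are then semialgebraic functions of $q_z$ and $c$, so all factors are Borel. Delete the terms that vanish identically. The remaining factors are bounded because their products are.
\end{proof}

A \emph{point} is a pair $\xi=(x,y)$. A \emph{line} is a pair $\lambda=(s,t)$ of slope and intercept. For $\delta>0$ write $\lambda^+=(s,t+\delta)$ and $g^+(\lambda)=g(\lambda^+)$.

\begin{lemma}[Shifting a line]\label{lem:shift}
For real $f,g\in L^2([0,1]\times\R)$, let
\[
\Lambda(f,g)=\int_0^1\!\!\int_0^1\!\!\int_\R f(x,y)\,g(s,y-sx)\,dy\,dx\,ds.
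\]
Then $|\Lambda(f,g)-\Lambda(f,g^+)|\le4\sqrt\delta\,\|f\|_2\|g\|_2$.
\end{lemma}

\begin{proof}
Take Fourier transforms in the second variable. The difference equals
\[
\int_\R(1-e^{2\pi i\theta\delta})\int_0^1\!\!\int_0^1\overline{\hat f(x,\theta)}\,\hat g(s,\theta)\,e^{-2\pi i\theta sx}\,ds\,dx\,d\theta.
\]
The integral over $s$ is a Fourier transform evaluated at $\theta x$. By Plancherel's theorem its norm in $L^2(dx)$ is at most $|\theta|^{-1/2}\|\hat g(\cdot,\theta)\|_2$. Also $|1-e^{2\pi i\theta\delta}|^2\le4\pi|\theta|\delta$. Cauchy--Schwarz in $x$ and $\theta$ gives the claim, since $\sqrt{4\pi}<4$.
\end{proof}

Fix $L>3$. A \emph{random incident pair} $(\xi,\lambda)$ has $x,s$ uniform on $[0,1]$ and $y$ uniform on $[0,L]$, independently, and $t=y-sx$. The point has density $1/L$ on $[0,1]\times[0,L]$. The line has density $1/L$ on the strip $\Sigma=[0,1]\times[0,L-1]$, so $\Pr(\lambda\notin\Sigma)=1/L$. We write $I$ for mutual information.

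\begin{lemma}[One pair]\label{lem:one}
Let $\delta\le1/(64L^2)$. Let $f_i,g_i\ge0$ be finitely many bounded Borel functions such that, almost surely for a random incident pair,
\[
\sum_if_i(\xi)g_i(\lambda)=1,\qquad\sum_if_i(\xi)g_i(\lambda^+)\le1/L.
\]
Draw $J$ with $\Pr(J=i\mid\xi,\lambda)=f_i(\xi)g_i(\lambda)$. Then
\[
I(\xi;J\mid\lambda)+I(\lambda;J\mid\xi)\ \ge\ \Theta:=\Bigl(1-\frac3L\Bigr)\log\frac1{64L^2\delta}-2.
\]
\end{lemma}

\begin{proof}
Put $F_i(\lambda)=\E[f_i(\xi)\mid\lambda]$ and $G_i(\xi)=\E[g_i(\lambda)\mid\xi]$. Then $\Pr(J=i\mid\xi)=f_iG_i$ and $\Pr(J=i\mid\lambda)=g_iF_i$. Let $\alpha_i(\xi)=f_i/G_i$ and $\beta_i(\lambda)=g_i/F_i$, with value $\infty$ where the denominator vanishes. The sum of informations is $\E\log\Psi$, where
\[
\Psi=\frac{f_J}{F_J}\cdot\frac{g_J}{G_J}=\alpha_J(\xi)\,\beta_J(\lambda).
\]
Almost surely all factors here are positive and finite.

\emph{Small values of $\Psi$.} Let $\tau=1/(64L^2\delta)\ge1$. For $k\in\mathbb Z$ define
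\[
f_{ik}=f_i\,\ind\{2^k\le\alpha_i<2^{k+1}\},\qquad g_{ik}=g_i\,\ind\{2^k\beta_i\le\tau\},
\]
set to zero outside $[0,1]\times[0,L]$ and $\Sigma$ respectively. On their supports $f_i^2=\alpha_if_iG_i$ and $g_i^2=\beta_ig_iF_i$. Also $\sum_k2^k\beta\,\ind\{2^k\beta\le\tau\}\le2\tau$ for every $\beta\ge0$. Hence
\[
\frac1L\sum_{i,k}2^{-k}\|f_{ik}\|_2^2\le2,\qquad\frac1L\sum_{i,k}2^{k}\|g_{ik}\|_2^2\le2\tau.
\]
By Lemma~\ref{lem:shift} and Cauchy--Schwarz,
\[
\Pr(\Psi\le\tau,\ \lambda\in\Sigma)\le\frac1L\sum_{i,k}\Lambda(f_{ik},g_{ik})\le\frac1L\sum_{i,k}\Lambda(f_{ik},g_{ik}^+)+8\sqrt{\tau\delta}.
\]
The first term on the right is at most $\E\sum_if_i(\xi)g_i(\lambda^+)\le1/L$. The second equals $1/L$. So $\Pr(\Psi\le\tau)\le3/L$.

\emph{The mean.} We have $\E[F_J/f_J]\le\sum_i\E[g_iF_i]=1$, and likewise $\E[G_J/g_J]\le1$. The negative part of $\log u$ is at most $1/u$, so the negative part of $\log\Psi$ has mean at most $2$. Therefore $\E\log\Psi\ge(1-3/L)\log\tau-2$.
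\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Step 1: many pairs.} Let $m=n-1$. Take points $\xi=(\xi_1,\dots,\xi_m)$ in $[0,1]\times[0,L]$ and lines $\lambda=(\lambda_1,\dots,\lambda_m)$ in $[0,1]\times[-1,L+1]$. A fixed scaling and translation maps all vectors $(x_1,\dots,x_m,\sum_jy_j)$ into the domain of $z$. The expression $\delta+\sum_j(y_j-s_jx_j-t_j)$ is then an affine function of $z$. It ranges over a fixed compact set as $\lambda$ and $\delta\in[0,1]$ vary.

Take an $\eps$-accurate program with $r$ inequalities. Apply Lemma~\ref{lem:factor} and set $\delta^2=LC_0\eps$, with $\eps$ small enough for Lemma~\ref{lem:one}. After rescaling,
\[
\Phi(\xi,\lambda):=\frac{\bigl(\delta+\sum_j(y_j-s_jx_j-t_j)\bigr)^2+\delta^2/L}{\delta^2(1+1/L)}=\sum_{i=1}^{r'}u_i(\xi)v_i(\lambda),
\]
where $r'\le r+2D+1$. If all $m$ pairs are incident, then $\Phi=1$. If exactly one $\lambda_j$ is then replaced by $\lambda_j^+$, then $\Phi\le1/L$. Everywhere, $\Phi=O(\delta^{-2})$.

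Draw $m$ independent random incident pairs, and then $J$ with probabilities $u_i(\xi)v_i(\lambda)$. Put $S=I(\xi;J\mid\lambda)+I(\lambda;J\mid\xi)$.

\emph{Step 2: $S\ge m\Theta$.} Fix $j$ and a value of $\Xi_j=(\xi_{<j},\lambda_{>j})$. Let $f_i(\xi_j)$ be the average of $u_i(\xi)$ over $\xi_{>j}$ drawn given $\lambda_{>j}$. Let $g_i(\lambda_j)$ be the average of $v_i(\lambda)$ over $\lambda_{<j}$ drawn given $\xi_{<j}$. Given $\Xi_j$, these two draws and the pair $(\xi_j,\lambda_j)$ are independent. Hence $\Pr(J=i\mid\xi_j,\lambda_j,\Xi_j)=f_i(\xi_j)g_i(\lambda_j)$, and the hypotheses of Lemma~\ref{lem:one} hold by Step 1. So
\[
I(\xi_j;J\mid\lambda_j,\Xi_j)+I(\lambda_j;J\mid\xi_j,\Xi_j)\ge\Theta.
\]
Given $(\lambda_j,\Xi_j)$, the point $\xi_j$ is independent of $\lambda_{<j}$. By the chain rule,
\[
I(\xi;J\mid\lambda)=\sum_jI(\xi_j;J\mid\xi_{<j},\lambda)=\sum_jI(\xi_j;J,\lambda_{<j}\mid\lambda_j,\Xi_j)\ge\sum_jI(\xi_j;J\mid\lambda_j,\Xi_j).
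\]
The same argument in the reverse order gives $I(\lambda;J\mid\xi)\ge\sum_jI(\lambda_j;J\mid\xi_j,\Xi_j)$. Adding the two gives $S\ge m\Theta$.

\emph{Step 3: two upper bounds on $S$.} Since $J$ has at most $r'$ values, $S\le2\log r'$.

For the second bound, let $p_i=\Pr(J=i)$, $\bar u_i=\E u_i(\xi)$, and $\bar v_i=\E v_i(\lambda)$. Both $\log u_J(\xi)$ and $\log v_J(\lambda)$ are integrable, since they are bounded above and their sum has mean $-H(J\mid\xi,\lambda)$. Apply Gibbs' inequality $\mathrm{KL}(\mu'\|\mu)\ge\E_{\mu'}\log u-\log\E_\mu u$ to the laws of $\xi$ and of $\lambda$ given $J=i$. Then apply Jensen's inequality:
\begin{align*}
I(\xi;J)+I(\lambda;J)&\ge\E\log\frac{u_J(\xi)v_J(\lambda)}{\bar u_J\bar v_J}=I(\xi,\lambda;J)-\E\log\frac{\bar u_J\bar v_J}{p_J}\\
&\ge I(\xi,\lambda;J)-\log\sum_i\bar u_i\bar v_i.
\end{align*}
The last sum is the mean of $\Phi$ for independent $\xi$ and $\lambda$, so it is $O(\delta^{-2})$. Since $S=2I(\xi,\lambda;J)-I(\xi;J)-I(\lambda;J)$, we obtain
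\[
S\le\log r'+2\log(1/\delta)+O(1).
\]

\emph{Step 4: the exponent.} Steps 2 and 3 give
\[
\log r'\ge\max\bigl\{m\Theta/2,\ m\Theta-2\log(1/\delta)-O(1)\bigr\}.
\]
Here $\log(1/\delta)=\frac12\log(1/\eps)+O(1)$. Let $\eps\to0$ and then $L\to\infty$. This yields $\omega_-(K)\ge\max\{m/4,(m-2)/2\}=\gamma(n+1)$.
\end{proof}

\section{Related work}\label{app:related}

\paragraph{Programs for causal bounds.}
The closest work is \citet{bellot}. Its proof that covering is necessary perturbs two response laws without changing any single-world margin, and our uniform shifts develop that device. The proof establishes that $F_C(P)$ can be nonconvex, and does not address programs for its convex hull. \citet{sachs} give sufficient conditions for linearity and note that they need not be necessary. Theorem~\ref{thm:main}(a) is a direct consequence of Bellot's covering lemma and the product-of-polytopes description used by \citet{zaffalon}. The support reduction in part (b) is a Carath\'eodory argument of the kind in \citet{rosset}. \citet{boushehrian} prove lower bounds on the number of terms in exact analytical bounds for instrumental variables as the domains grow. That diagram is covered, so it has an exact program for each domain size.

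\paragraph{Extended formulations.}
Lemma~\ref{lem:factor} is the factorization argument of \citet{yannakakis}, which \citet{braun} extended to approximations. The kernel $\ell(z)^2+\eps$ is a slack matrix for approximating a positive semidefinite cone. \citet{bental} approximate the cone of order two with $O(\log(1/\eps))$ inequalities. \citet{fawzi} proves a lower bound $\exp(c\sqrt n)$ for order $n$ at fixed accuracy. Our constructions need fixed order and vanishing error, which is why Proposition~\ref{prop:lower} is proved in full.

\paragraph{Information and discrepancy.}
That proof combines known techniques. Treating a nonnegative factorization as a random variable follows \citet{moitra} and \citet{pokutta}. The conditioning in its Step 2 is the direct-sum argument of \citet{barak}. Lemma~\ref{lem:shift} is the classical $L^2$ smoothing estimate for the Radon transform, and \citet{hatami} prove a related discrepancy bound for integer points and lines. The passage from discrepancy to information in Lemma~\ref{lem:one} is in the spirit of \citet{weinstein}.

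\end{document}
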